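# Learnable Representations with One-Dependent Markov Components: A de Finetti Theorem for Every Finite-State Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson, Kalai and Smorodinsky decompose a finite-state process, under a reverse-mixing condition, into learnable components that forget their past in the limit. We show that the components can be made to forget exactly. For every finite-state process there are a deterministic division of time into blocks and a countably valued label of arbitrarily small entropy such that, given the tail field and the label, the blocks form a one-dependent Markov chain. After pairing the blocks, each is a function of the parameter and of two consecutive terms of an i.i.d. sequence. This representation is learnable whenever any representation that is sufficient for prediction is learnable, whichever future events are to be forecast. It also agrees asymptotically with the tail-field representation in total variation. In general one cannot have independent blocks, a finite label, or block lengths fixed in advance.

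## 1 Introduction

A Bayesian model $\mu=\int\mu_\theta\,d\lambda(\theta)$ of a stochastic process is most useful when its components are simple and an observer can learn to forecast as though she knew $\theta$. For exchangeable processes, de Finetti's theorem delivers both properties, with i.i.d. components.

Jackson, Kalai and Smorodinsky (1998), henceforth JKS, treat a much larger class by conditioning on the tail field. Their components are *sufficient for prediction*: the influence of any initial history on the remote future tends to zero. This property is equivalent to triviality of the tail. It allows dependence at every distance and gives no recipe for generating a component.

We show that, without any further hypothesis, the components can be chosen to have no long-range dependence at all. An example shows how.

**Example 1:** Let $X$ be a binary Markov chain that starts with a fair toss and repeats its last state with probability $3/4$. Its tail is trivial, so the JKS representation has one component, under which any two dates are correlated.

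Over $n$ steps the chain copies its state with probability $2^{-n}$ and otherwise makes a fresh fair toss. Place checkpoints at $t_1=1$ and $t_{k+1}=t_k+m+k$. Generate the states at the checkpoints by this rule, and fill each gap according to its conditional law given the endpoints. Let $N$ list the checkpoints at which copying occurred, together with the values copied. The list is almost surely finite, and its entropy tends to zero as $m\to\infty$. Given $N$, the checkpoint states are independent. So are any two stretches of the path separated by a whole gap.

The example uses the Markov property, a trivial tail and a known mixing rate. We show that none of these is needed.

**Main Results.** Call a measure *local* if, for some division of time into finite blocks, the blocks form a Markov chain in which everything before a block is independent of everything after it.

Theorem 1 says that every finite-state process has a representation with local components, all using the same blocks. Its parameter consists of the tail field and one label of arbitrarily small entropy. Theorem 2 says that this representation has the smallest asymptotic forecast error among all representations that are sufficient for prediction. In particular, the reverse-mixing condition of JKS is necessary and sufficient for it to be learnable one step ahead. Theorem 3 compares it with the tail-field representation and removes the mixing hypothesis from the uniqueness statement of JKS. Theorem 4 rules out three further strengthenings.

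**Relationship to de Finetti's Theorem.** De Finetti's conclusion can be written $X_k=F(\theta,U_k)$, where the $U_k$ are independent uniform variables, independent of $\theta$. Theorem 1 gives, for an arbitrary finite-state process,

$$\mathbf X_k=F_k(\theta,U_k,U_{k+1}),\tag{1}$$

where $\mathbf X_k$ is the path on the $k$th interval of a deterministic partition of time. Such a formula is trivial if $\theta$ may contain the entire path. Here $\theta$ contains only the tail, which every sufficient parameter must contain, and less than $\varepsilon$ nats besides. The second uniform variable in (1) cannot be dropped without losing learnability, even in Example 1.

**Relationship to Other Work.** The closest later result known to us is due to Al-Najjar and Shmaya (2014). They prove that the tail-field representation of a stationary process is learnable in the Cesàro sense. Corollary 2 obtains the same learnability with local components.

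Other theorems give a general process a simple form after a change of coordinates. They include Vershik's lacunary isomorphism theorem and his Markov realization of filtrations (see Vershik (2015, 2017)), and the Markov odometer models of Dooley and Hamachi (2003). A change of coordinates does not preserve an observer's forecasts. We keep the observed coordinates and decompose the measure itself.

Our proof borrows three ideas:

- passage to a sparse sequence of dates, as in Vershik's theorem;
- covering a set of small measure by events that depend on overlapping finite windows, which Bartoszyński (1988) used for coin tossing;
- Doeblin's minorization of a Markov kernel (see Nummelin (1978)), which is the device in Example 1.

## 2 Definitions

Let $S_1,S_2,\dots$ be finite sets, let $\Omega=\prod_tS_t$, and let $X=(X_t)$ be the coordinate process, with law $\mu$. Write
$$\mathcal F_t=\sigma(X_1,\dots,X_t),\qquad \mathcal G_m^n=\sigma(X_m,\dots,X_n),\qquad \mathcal T=\bigcap_n\mathcal G_n^\infty ,$$
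with $\mathcal F_0$ trivial. We identify a finite word with its cylinder. Logarithms are natural, and $H$ denotes entropy.

### Representations

A *representation* is a probability space $(\Theta,\mathcal B,\lambda)$ with a measurable family of probability measures $\mu_\theta$ on $\Omega$ whose average is $\mu$. We name it by its parameter $\theta$. The symbols $P$ and $E$, and the words "almost surely", refer to the joint law of $(\theta,X)$.

Since $L^1(\mu)$ is separable, we can fix a $\mathcal T$-measurable $\tau:\Omega\to[0,1]$ that generates $\mathcal T$ up to $\mu$-null sets. The conditional laws $\mu_s=\mu(\cdot\mid\tau=s)$ form the *tail representation*.

A *labelled tail representation* has parameter $(\tau,N)$, where $N$ is a countably valued random variable, possibly defined on an extension of $(\Omega,\mu)$. If $f_j(X)=P(N=j\mid X)$, its components are
$$\mu_{s,j}=\frac{f_j\,\mu_s}{\int f_j\,d\mu_s}.$$
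In particular, $\mu_{s,j}\ll\mu_s$.

### Sufficiency for Prediction

**Definition (JKS):** A probability measure $\nu$ is *sufficient for prediction*, or simply *sufficient*, if for each $t$
$$\lim_n\sup_{A\in\mathcal G_n^\infty}|\nu(A\mid\mathcal F_t)-\nu(A)|=0\qquad\nu\text{-a.s.}$$
A representation is sufficient if almost all of its components are.

### Locality

A *blocking* is a sequence of integers $0=c_0<c_1<\cdots$. Its *blocks* are $Y_k=(X_t:c_{k-1}<t\le c_k)$.

**Definition:** A probability measure is *local* for a blocking if, for every $k$, the vectors $(Y_i)_{i<k}$ and $(Y_i)_{i>k}$ are both conditionally independent given $Y_k$ and unconditionally independent. A representation is *local* if almost all of its components are local for one common blocking.

In other words, the blocks form a one-dependent Markov chain, not necessarily homogeneous. A local measure is sufficient: if $t\le c_k$, the supremum in the definition of sufficiency is zero as soon as $n>c_{k+1}$.

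A local representation also has the form (1), as an identity in law jointly with $\theta$. Under each component the odd blocks are independent. Given the odd blocks, the even blocks are independent, and the law of each depends only on its two neighbours. Split $U_k$ into two independent uniform variables. Use the first to draw $Y_{2k-1}$ and the second to draw $Y_{2k}$ given $Y_{2k-1}$ and $Y_{2k+1}$. This yields (1) with $\mathbf X_k=(Y_{2k-1},Y_{2k})$.

### Learnability

A *scope* is a sequence $(\mathcal A_t)$ of nonempty countable families of events, those to be forecast at date $t$. The *forecast gap* of a representation is the random variable
$$e_t(\theta)=\sup_{A\in\mathcal A_t}|\mu_\theta(A\mid\mathcal F_t)-\mu(A\mid\mathcal F_t)|.$$

**Definition:** A representation is *learnable* in a scope if $e_t(\theta)\to0$ almost surely.

Three cases are standard.

- *One-step* learnability uses $\mathcal A_t=\sigma(X_{t+1})$, as in Kalai and Lehrer (1994).
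- *Uniform* learnability is learnability in $\mathcal A_t=\bigcup_{n\ge t}\mathcal G_n^{n+\ell}$ for every $\ell$. This is the definition stated by JKS.
- Taking $\mathcal A_t=\bigcup_n\mathcal F_n$ gives merging in total variation, as in Blackwell and Dubins (1962).

JKS treat the first two as equivalent. Section 4 shows that they differ, so we keep track of the scope.

### Asymptotic Reverse-Mixing

**Definition:** The measure $\mu$ is *reverse-mixing* in a scope if
$$\sup_{A\in\mathcal A_t}\ \lim_n\big|\mu(A\mid\mathcal F_t\vee\mathcal G_n^\infty)-\mu(A\mid\mathcal F_t)\big|\longrightarrow0\qquad\mu\text{-a.s. as }t\to\infty .$$

By martingale convergence, the one-step case is exactly the asymptotic reverse-mixing condition of JKS.

## 3 The Main Theorems

The first theorem makes no assumption about the process.

**Theorem 1:** *For every $\mu$ and every $\varepsilon>0$ there is a local labelled tail representation $(\tau,N)$ such that $H(N)<\varepsilon$ and one value of $N$ has probability greater than $1-\varepsilon$.*

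The second shows that locality costs nothing in learnability. Note that $e_t(\tau)$ is a function of $X$ alone.

**Theorem 2:** *Fix $\mu$ and a scope. Let $(\tau,N)$ be any labelled tail representation, and let $\theta$ be any sufficient representation. Then, almost surely,*
$$\limsup_te_t(\tau,N)=\limsup_te_t(\tau)\le E\big[\limsup_te_t(\theta)\,\big|\,X\big].\tag{2}$$
*Moreover, $e_t(\tau)\to0$ almost surely if and only if $\mu$ is reverse-mixing in this scope.*

Together they give our strengthening of the existence theorem of JKS.

**Corollary 1:** *In any scope, the following are equivalent.*

1. *The measure $\mu$ is reverse-mixing.*
2. *Some sufficient representation of $\mu$ is learnable.*
3. *For every $\varepsilon>0$, $\mu$ has a learnable local representation $(\tau,N)$ with $H(N)<\varepsilon$, and hence one of the form (1).*

*The representation in 3 can be chosen independently of the scope.*

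In the one-step scope, the implication from 1 to 2 is due to JKS, and Al-Najjar and Shmaya (2014) already describe their result as an equivalence. The main addition is statement 3.

### Comparison with the Tail Representation

Following JKS, call $\theta$ *asymptotically like* the tail representation if for every $\ell$, almost surely,
$$\lim_{K\to\infty}\ \sup_{t\ge0,\ n\ge\max(t,K)}\ \sup_{A\in\mathcal G_n^{n+\ell}}\big|\mu_\theta(A\mid\mathcal F_t)-\mu_\tau(A\mid\mathcal F_t)\big|=0.\tag{3}$$

**Theorem 3:** *Let $\mu$ be arbitrary.*

*(a) Every labelled tail representation satisfies (3) with $\mathcal G_n^\infty$ in place of $\mathcal G_n^{n+\ell}$. In addition, with $D$ denoting relative entropy,*
$$E\sum_{t\ge0}D\Big(\mu_{\tau,N}(X_{t+1}\in\cdot\mid\mathcal F_t)\ \Big\|\ \mu_\tau(X_{t+1}\in\cdot\mid\mathcal F_t)\Big)\le H(N).$$

*(b) Every sufficient and uniformly learnable representation satisfies (3).*

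Thus the label in Theorem 1 improves the expected logarithmic score of someone who knows the tail by less than $\varepsilon$, summed over all dates.

### Optimality

A process with trivial tail is reverse-mixing in every scope. Even for such processes the conclusions above cannot be improved in the following ways.

**Theorem 4:**

*(a) In every one-step learnable representation of the chain in Example 1, almost no component has independent blocks, even if the blocking may depend on the component.*

*(b) There is a binary process with trivial tail that has no local labelled tail representation with a finitely valued label.*

*(c) For every blocking there is a binary process with trivial tail that has no one-step learnable representation local for that blocking.*

## 4 Discussion of Learnability

Two examples explain why our statements distinguish scopes, and why Theorem 3(b) goes in one direction only. They also correct statements of JKS. Our numbering and comments refer to the 1998 discussion paper, and our proofs do not use the affected statements.

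**Example 2:** Let $b_1,b_2,\dots$ be independent fair signs. Given the signs, stage $k$ of the process consists of $k^3$ independent tosses with probability of heads $\frac12+\frac{b_k}{4k}$, followed by $k$ dates that display $b_1,\dots,b_k$.

Each sign is displayed infinitely often, and the coordinates are independent given $b=(b_k)$. Hence $b$ generates the tail up to null sets.

The one-step gap is at most $1/(2k)$ at a toss of stage $k$, and zero at a repeated display. At the first display of $b_k$ it is the posterior probability of the wrong sign. If $p_+$ and $p_-$ are the two possible laws of the tosses in stage $k$, this posterior has expectation
$$\sum_x\frac{p_+(x)p_-(x)}{p_+(x)+p_-(x)}\le\sum_x\sqrt{p_+(x)p_-(x)}=\Big(1-\frac1{4k^2}\Big)^{k^3/2}\le e^{-k/8}.$$
These bounds are summable. So the tail representation is one-step learnable, and $\mu$ satisfies the mixing condition of JKS.

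However, at every date there is a future display of a sign whose stage has not begun, and the gap for that display is $1/2$. The tail representation is therefore not uniformly learnable. Thus Lemma 1 of JKS fails, and their Theorem 2 must be read either with one-step learnability or with reverse-mixing in the uniform scopes.

Now modify the process so that stage $k$ displays only $b_k$. The stages become independent and the tail trivial. The representation by $b$ remains sufficient and one-step learnable, but it violates (3) at the displays. So Theorem 3(b) does need uniform learnability.

**Example 3:** Let $b$ be a single fair sign. Given $b$, let the $X_t\in\{0,1\}$ be independent with means $\frac12+\frac b4t^{-1/4}$. Then $n^{-3/4}\sum_{t\le n}(X_t-\frac12)\to b/3$ almost surely, so $b$ generates the tail.

After any history, the two components differ by at most $(\ell+1)n^{-1/4}/2$ on $\mathcal G_n^{n+\ell}$. Hence $\mu$ is reverse-mixing in the uniform scopes, and the representation whose only component is $\mu$ satisfies (3). That representation is not sufficient, since $\mu$ has a nontrivial tail. The converse of Theorem 3(b), which is part of Theorem 3 of JKS, is therefore false.

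## 5 Additional Remarks

Stationary processes need not be reverse-mixing. Al-Najjar and Shmaya (2014, Theorem 5.2) prove that, for a stationary process on a finite alphabet, the one-step gaps nevertheless satisfy $\frac1n\sum_{t<n}e_t(\tau)\to0$ almost surely. The proof of Theorem 2 shows that $e_t(\tau,N)-e_t(\tau)\to0$, so their result strengthens as follows.

**Corollary 2:** *For every stationary process on a finite alphabet and every $\varepsilon>0$, there is a local representation $(\tau,N)$ with $H(N)<\varepsilon$ whose one-step gaps tend to zero in the Cesàro sense almost surely.*

Theorem 1 also describes the sufficient measures themselves.

**Corollary 3:** *A probability measure $\nu$ is sufficient for prediction if and only if, for every $\varepsilon\in(0,1)$, there are probability measures $\nu'$ and $\nu''$, with $\nu'$ local, such that $\nu=(1-\varepsilon)\nu'+\varepsilon\nu''$.*

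For the forward direction, apply Theorem 1 to $\nu$, whose tail is trivial by Lemma 1 below, and take the component of the most likely label. Conversely, such a decomposition forces every tail event to have probability at most $\varepsilon$ or at least $1-\varepsilon$. In view of (1), this is a converse to Kolmogorov's zero–one law for finite-state processes.

The results have limits. The label may use outside randomness, so the observer need not identify it, although she learns to forecast as if she had. The components of a stationary process need not be stationary. Finally, Theorem 1 fails for continuous states. If $X_1$ is uniform on $[0,1)$ and $X_{t+1}=2X_t \bmod 1$, the tail is trivial. Yet under any law absolutely continuous with respect to this one, every $X_n$ is a nonconstant function of $X_1$.

## References

Al-Najjar, N. I. and E. Shmaya [2014], "Learning the Ergodic Decomposition," arXiv:1406.6670.

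Bartoszyński, T. [1988], "On Covering of Real Line by Null Sets," *Pacific Journal of Mathematics*, Vol. 131, pp. 1–12.

Berti, P. and P. Rigo [2007], "0–1 Laws for Regular Conditional Distributions," *Annals of Probability*, Vol. 35, pp. 649–662.

Blackwell, D. and L. Dubins [1962], "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, Vol. 33, pp. 882–886.

Dooley, A. H. and T. Hamachi [2003], "Nonsingular Dynamical Systems, Bratteli Diagrams and Markov Odometers," *Israel Journal of Mathematics*, Vol. 138, pp. 93–123.

Jackson, M. O., E. Kalai and R. Smorodinsky [1998], "Bayesian Representation of Stochastic Processes under Learning: de Finetti Revisited," Discussion Paper No. 1228, Northwestern University. Journal version: *Econometrica*, Vol. 67 (1999), pp. 875–893.

Kalai, E. and E. Lehrer [1994], "Weak and Strong Merging of Opinions," *Journal of Mathematical Economics*, Vol. 23, pp. 73–86.

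Nummelin, E. [1978], "A Splitting Technique for Harris Recurrent Markov Chains," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 43, pp. 309–318.

Vershik, A. M. [2015], "Standardness as an Invariant Formulation of Independence," arXiv:1511.06985.

Vershik, A. M. [2017], "The Theory of Filtrations of Subalgebras, Standardness and Independence," arXiv:1705.06619.

## Appendix: Proofs

Besides the martingale convergence theorems and Lévy's conditional Borel–Cantelli lemma, we use one published result.

**Theorem A (Blackwell and Dubins (1962)):** *If $\nu'\ll\nu$ are probability measures on $\Omega$, then $\sup_A|\nu'(A\mid\mathcal F_t)-\nu(A\mid\mathcal F_t)|\to0$ $\nu'$-a.s., where the supremum is over all Borel sets.*

**Observation 1:** Let $\rho$ be a probability measure with conditional laws $\rho_s$ given $\tau=s$. A version $g$ of $\rho(A\mid\mathcal G_n^\infty)$ is also a version of $\rho_s(A\mid\mathcal G_n^\infty)$ for almost every $s$.

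Indeed, $\tau$ is $\mathcal G_n^\infty$-measurable. So $E_\rho[1_A1_C\mid\tau]=E_\rho[g1_C\mid\tau]$ for each of the countably many cylinders $C\in\mathcal G_n^\infty$.

The first lemma collects known facts. Part (ii) is Theorem 1 of JKS; see also Berti and Rigo (2007).

**Lemma 1:** *(i) A probability measure is sufficient if and only if its tail is trivial. (ii) The tail representation is sufficient. (iii) In every sufficient representation, $\tau$ is almost surely a function of $\theta$.*

**Proof:** For an atom $x$ of $\mathcal F_t$, reverse martingale convergence gives
$$\sup_{A\in\mathcal G_n^\infty}|\nu(x\cap A)-\nu(x)\nu(A)|=\tfrac12E_\nu\big|\nu(x\mid\mathcal G_n^\infty)-\nu(x)\big|\longrightarrow\tfrac12E_\nu\big|\nu(x\mid\mathcal T)-\nu(x)\big|.$$
The limit vanishes for all $t$ and $x$ exactly when $\mathcal T$ is independent of every event, that is, trivial. This proves (i).

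Next, $\mu(x\mid\mathcal G_n^\infty)\to\mu_\tau(x)$ $\mu$-a.s. By Observation 1, for almost every $s$ we have $\mu_s(x\mid\mathcal G_n^\infty)\to\mu_s(x)$ $\mu_s$-a.s. The display now gives (ii).

Finally, if $\mu_\theta$ has trivial tail, then $\tau=\int\tau\,d\mu_\theta$ holds $\mu_\theta$-a.s. This proves (iii). ∎

For integers $0\le a<b$, say that a probability measure *screens* the interval $(a,b]$ if $\mathcal F_a$ and $\mathcal G_{b+1}^\infty$ are conditionally independent given $\mathcal G_{a+1}^b$. Say that it *forgets* over $(a,b]$ if they are independent. A nonzero finite measure is said to have a property when its normalization does. Locality means screening and forgetting on the interval of every block.

**Observation 2:**

(i) Both properties persist when the interval is enlarged.

(ii) Screening of $(a,b]$ persists when the measure is multiplied by $uv$, provided the result is nonzero, where $u$ and $v$ are bounded and nonnegative, $u$ is $\mathcal F_b$-measurable, and $v$ is $\mathcal G_{a+1}^\infty$-measurable.

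(iii) Both properties persist under conditioning on an event in $\mathcal F_a$.

For (ii), fix the word on $(a,b]$. The conditional law of past and future is then a product measure, and $u$ and $v$ reweight its two factors separately. Parts (i) and (iii) follow in the same way, by conditioning or marginalizing one factor at a time.

We prove Theorem 1 by finding, underneath a given measure, a measure of nearly full mass with the required structure, and then repeating the construction on the remainder. Approximation in total variation would not suffice, because the remainder must be nonnegative. Lemma 2 supplies screening and Lemma 3 supplies forgetting.

**Lemma 2:** *For every probability measure $\nu$ on $\Omega$ and every $\delta\in(0,1)$, there is a measure $\rho\le\nu$ with $\rho(\Omega)\ge1-\delta$ under which the blocks of some blocking form a Markov chain.*

**Proof:** Choose $\eta>0$ with $e^{-\eta}\big(e^{-\eta}(1-\eta)-\eta\big)\ge1-\delta$, and put $\eta_k=\eta2^{-k}$.

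*Step 1: comparison with a Markov measure on a large closed set.* Put $c_0=0$ and $c_1=1$, and suppose $c_k$ has been chosen. For $b>c_k$, let $h_{k,b}$ be $\nu(Y_k=y\mid\mathcal G_{c_k+1}^b)$ evaluated at $y=Y_k$.

As $b\to\infty$, this converges $\nu$-a.s. to the conditional probability of the realized value of $Y_k$ given $\mathcal G_{c_k+1}^\infty$. The limit is almost surely positive because $Y_k$ takes finitely many values. So we can choose $c_{k+1}>c_k$ such that, with $\nu$-probability at least $1-\eta_k$,
$$\big|\log h_{k,b}-\log h_{k,c_{k+1}}\big|\le\eta_k\quad\text{for all }b\ge c_{k+1}.\tag{4}$$

Let $\pi$ be the measure under which $(Y_k)$ is a Markov chain and each pair $(Y_k,Y_{k+1})$ has the same law as under $\nu$. Let $\omega^m$ denote the atom of $\sigma(Y_1,\dots,Y_m)$ containing $\omega$, and put $y_m=Y_m(\omega)$. Factoring backwards in time gives, for $\nu$-almost every $\omega$,
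$$\nu(\omega^m)=\nu(Y_m=y_m)\prod_{k<m}h_{k,c_m}(\omega),\qquad \pi(\omega^m)=\nu(Y_m=y_m)\prod_{k<m}h_{k,c_{k+1}}(\omega).$$
Define
$$K_m=\big\{\omega: e^{-\eta}\pi(\omega^i)\le\nu(\omega^i)\le e^{\eta}\pi(\omega^i)\text{ for all }i\le m\big\},\qquad K=\bigcap_mK_m .$$
By (4), $\nu(K)\ge1-\eta$.

If $A$ depends on finitely many coordinates, then for large $m$ the set $A\cap K_m$ is a union of atoms $\omega^m$ satisfying these inequalities. Summing over them and letting $m\to\infty$ gives
$$e^{-\eta}\pi(A\cap K)\le\nu(A\cap K)\le e^\eta\pi(A\cap K).\tag{5}$$
The monotone class theorem extends (5) to all Borel sets $A$. In particular, $\pi(K)\ge e^{-\eta}(1-\eta)$.

*Step 2: replacing $K$ by constraints on receding windows.* The restriction of $\pi$ to $K$ need not be Markov, since every constraint defining $K$ reaches back to date 1. We remove this dependence.

Let $\alpha_m$ be the least positive $\pi$-mass of an atom of $\sigma(Y_1,\dots,Y_m)$. Put $m_0=1$. Since $K_m\downarrow K$, we can choose $m_0<m_1<m_2<\cdots$ with
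$$\pi(K_{m_j}\setminus K)\le\eta_j\,\alpha_{m_{j-1}}\qquad(j\ge1).$$

Fix $j\ge1$, and abbreviate $m=m_{j-1}$ and $m'=m_{j+1}$. Let $\mathcal W_j$ be the set of words $(y_1,\dots,y_{m'})$ of positive $\pi$-mass whose cylinders lie in $K_{m_j}\setminus K_{m_{j+1}}$. Let $D_j$ be the event that $(Y_m,\dots,Y_{m'})$ agrees with the corresponding part of some word in $\mathcal W_j$. For each word in $\mathcal W_j$, the Markov property gives
$$\pi(y_1,\dots,y_{m'})=\frac{\pi(y_1,\dots,y_m)}{\pi(Y_m=y_m)}\,\pi(Y_m=y_m,\dots,Y_{m'}=y_{m'})\ \ge\ \alpha_m\,\pi(Y_m=y_m,\dots,Y_{m'}=y_{m'}).$$
Summing over $\mathcal W_j$ yields $\pi(D_j)\le\pi(K_{m_j}\setminus K)/\alpha_m\le\eta_j$.

Now set
$$L=K_{m_1}\setminus\bigcup_{j\ge1}D_j,\qquad\rho=e^{-\eta}1_L\,\pi .$$
A point of $K_{m_1}\setminus K$ lies in some $K_{m_j}\setminus K_{m_{j+1}}$. If all its initial words have positive $\pi$-mass, it then lies in $D_j$. Hence $\pi(L\setminus K)=0$, and (5) gives $\rho\le\nu$. Also $\pi(L)\ge\pi(K)-\eta$, so $\rho(\Omega)\ge1-\delta$.

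*Step 3: the Markov property.* Fix $a$. Each of the events $K_{m_1},D_1,D_2,\dots$ involves finitely many dates. Because $m_{j-1}\to\infty$, only finitely many of them involve a date up to $a$. Choose $b$ so large that those events all lie in $\mathcal F_b$ and that $(a,b]$ contains a whole block.

Then $\pi$ screens $(a,b]$, and $1_L$ factors as in Observation 2(ii). So $\rho$ screens $(a,b]$. Starting from $a=0$ and repeatedly taking $b$ as the next $a$, we obtain a blocking for which $\rho$ is Markov. ∎

**Lemma 3:** *Let $\rho\ll\mu$ be a probability measure under which the blocks $(Y_k)$ of some blocking form a Markov chain, and let $\delta\in(0,1)$. There are a measure $\sigma\le\rho$ with $\sigma(\Omega)\ge1-\delta$ and integers $r(a)>a$ with the following property. For $\sigma$-almost every value $s$ of $\tau$, the law $\sigma(\cdot\mid\tau=s)$ screens and forgets on $(a,r(a)]$ for every $a$.*

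**Proof:** Since $\rho\ll\mu$, the variable $\tau$ generates $\mathcal T$ up to $\rho$-null sets. Let $\rho_s=\rho(\cdot\mid\tau=s)$, and discard block values of $\rho$-probability zero. By the Markov property and reverse martingale convergence, as $m\to\infty$,
$$\rho(Y_k=y\mid Y_m)=\rho(Y_k=y\mid Y_m,Y_{m+1},\dots)\longrightarrow\rho_\tau(Y_k=y)\qquad\rho\text{-a.s.}\tag{6}$$

Put $\delta_j=\delta2^{-j-1}$. We choose $1=k_1<k_2<\cdots$ recursively, using the notation
$$Z_j=Y_{k_j},\qquad B_j(y\mid z)=\rho(Z_j=y\mid Z_{j+1}=z),\qquad p_j^s(y)=\rho_s(Z_j=y),$$
$$R_j^s=\{z:B_j(y\mid z)\ge(1-\delta_j)p_j^s(y)\text{ for all }y\}.$$
Once $k_j$ is fixed there are finitely many $y$, and the inequality is automatic when $p_j^s(y)=0$. So (6) lets us choose $k_{j+1}>k_j+1$ with $\rho(Z_{j+1}\in R_j^\tau)\ge1-\delta_j$.

Define
$$w_j^s(y,z)=1\{z\in R_j^s\}\,\frac{(1-\delta_j)p_j^s(y)}{B_j(y\mid z)},$$
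with value zero when the denominator vanishes. Then $0\le w_j^s\le1$. If $z\in R_j^s$ and $B_j(y\mid z)=0$, then $p_j^s(y)=0$. So in all cases
$$B_j(y\mid z)\,w_j^s(y,z)=(1-\delta_j)\,p_j^s(y)\,1\{z\in R_j^s\}.\tag{7}$$
Put
$$W^s=\prod_{j\ge1}w_j^s(Z_j,Z_{j+1}),\qquad \sigma=W^\tau\rho\le\rho .$$

*Mass.* The variable $\tau$ is a function of $(Y_m)_{m\ge k_{j+1}}$. Conditioning on these blocks and summing (7) over $y$ gives
$$E_\rho\,w_j^\tau(Z_j,Z_{j+1})=(1-\delta_j)\,\rho(Z_{j+1}\in R_j^\tau)\ge1-2\delta_j .$$
Since $1-\prod_j w_j\le\sum_j(1-w_j)$ for numbers in $[0,1]$, we get $\sigma(\Omega)\ge1-\delta$.

*Screening.* By Observation 1, for almost every $s$ and every $m$, the conditional law of $(Y_1,\dots,Y_{m-1})$ given $(Y_m,Y_{m+1},\dots)$ is the same under $\rho_s$ as under $\rho$. Thus $\rho_s$ is Markov, with the same backward transition probabilities as $\rho$.

The law $\sigma(\cdot\mid\tau=s)$ is the normalization of $W^s\rho_s$. Write $W^s=\prod_{i<j}w_i^s\cdot\prod_{i\ge j}w_i^s$. By Observation 2(ii), this law screens the interval occupied by $Z_j$.

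*Forgetting.* Let $x$ be a value of $(Y_1,\dots,Y_{k_j})$, with last entry $y$, and let $C$ be an event determined by $(Y_m)_{m\ge k_{j+1}}$. Given these later blocks, $x$ has $\rho_s$-probability $\rho(x\mid Z_j=y)\,B_j(y\mid Z_{j+1})$. The factors $w_i^s$ with $i<j$ are determined by $x$, and those with $i>j$ are determined by the later blocks. Hence (7) gives
$$\int_{x\cap C}W^s\,d\rho_s=\Big[\rho(x\mid Z_j=y)\,(1-\delta_j)\,p_j^s(y)\prod_{i<j}w_i^s\Big]\cdot\int_C1\{Z_{j+1}\in R_j^s\}\prod_{i>j}w_i^s\ d\rho_s .$$
The right side is a function of $x$ times a function of $C$. So the normalized measure forgets over the dates strictly between $Z_j$ and $Z_{j+1}$.

Given $a$, choose $j$ such that $Z_j$ begins after date $a$, and let $r(a)$ be the last date of $Z_{j+1}$. This choice does not depend on $s$. Observation 2(i) completes the proof. ∎

**Proof of Theorem 1:** Let $d_i=|S_1\times\dots\times S_i|$. Choose numbers $\varepsilon_i\in(0,1/e)$, $i\ge1$, tending to zero, with
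$$\varepsilon_1+\sum_{i\ge1}\varepsilon_i\log(d_i/\varepsilon_i)<\varepsilon .$$

Apply Lemma 2 and then Lemma 3 to $\mu$, normalizing as needed. This gives $\sigma_0\le\mu$ whose remainder $\mu-\sigma_0$ has mass at most $\varepsilon_1$. Inductively, apply the two lemmas to $\mu-\sigma_0-\dots-\sigma_{i-1}$, which is absolutely continuous with respect to $\mu$. This gives $\sigma_i$, leaving a remainder of mass at most $\varepsilon_{i+1}$. Stop if a remainder vanishes.

Then $\mu=\sum_i\sigma_i$. The masses $q_i=\sigma_i(\Omega)$ satisfy $q_0\ge1-\varepsilon_1$ and $q_i\le\varepsilon_i$ for $i\ge1$. Each $\sigma_i$ has a function $r_i$ as in Lemma 3.

Draw an index $I$ with $P(I=i\mid X)=(d\sigma_i/d\mu)(X)$, and let
$$N=(I,X_1,\dots,X_I).$$
The label is countably valued. The event $I=0$ corresponds to a single value, of probability greater than $1-\varepsilon$. The event $I=i$ corresponds to at most $d_i$ values. Since $-q_0\log q_0\le1-q_0$ and $q\log(d_i/q)$ increases on $(0,1/e)$,
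$$H(N)\le-q_0\log q_0+\sum_{i\ge1}q_i\log(d_i/q_i)<\varepsilon .$$

It remains to find a common blocking. The component with $\tau=s$ and $N=(i,x)$ is $\sigma_i(\cdot\mid\tau=s)$, further conditioned on the atom $x$ of $\mathcal F_i$. Fix $a\ge1$.

- If $i\ge a$, then $\mathcal F_a$ is trivial under this component, so it screens and forgets on every interval $(a,b]$.
- If $i<a$, it screens and forgets on $(a,r_i(a)]$, by Observation 2(iii).

Hence almost every component screens and forgets on $(a,r(a)]$, where $r(a)=\max_{i<a}r_i(a)$ is finite. Take $c_1=1$ and $c_{k+1}=r(c_k)$. ∎

**Proof of Theorem 2:** We have
$$|e_t(\tau,N)-e_t(\tau)|\le\sup_A|\mu_{\tau,N}(A\mid\mathcal F_t)-\mu_\tau(A\mid\mathcal F_t)|.$$
Since $\mu_{s,j}\ll\mu_s$, Theorem A shows that the right side tends to zero almost surely. This proves the equality in (2).

By Lemma 1(iii) and the tower property,
$$\mu_\tau(A\mid\mathcal F_t)-\mu(A\mid\mathcal F_t)=E\big[\mu_\theta(A\mid\mathcal F_t)-\mu(A\mid\mathcal F_t)\,\big|\,\mathcal F_t,\tau\big].$$
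As $\mathcal A_t$ is countable, it follows that for $t\ge m$
$$e_t(\tau)\le E\big[\sup_{u\ge m}e_u(\theta)\,\big|\,\mathcal F_t,\tau\big].$$
The conditioning fields increase to $\sigma(X)$. Let $t\to\infty$ using martingale convergence, and then let $m\to\infty$ using bounded convergence. This gives the inequality in (2).

Finally, on an atom $x$ of $\mathcal F_t$ we have $\mu_\tau(x)>0$ almost surely, and
$$\mu(A\mid\mathcal F_t\vee\mathcal G_n^\infty)=\frac{\mu(A\cap x\mid\mathcal G_n^\infty)}{\mu(x\mid\mathcal G_n^\infty)}\longrightarrow\frac{\mu_\tau(A\cap x)}{\mu_\tau(x)}=\mu_\tau(A\mid\mathcal F_t).$$
So the quantity in the definition of reverse-mixing equals $e_t(\tau)$ almost surely. ∎

**Proof of Corollary 1:** Theorems 1 and 2 show that 1 implies 3, and the construction in Theorem 1 does not involve the scope. Local representations are sufficient, so 3 implies 2. The inequality in (2) and the last assertion of Theorem 2 show that 2 implies 1. ∎

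**Proof of Theorem 3:** Let $\Delta(t,n)$ be the innermost supremum in (3), taken over $\mathcal G_n^\infty$ in part (a). It suffices to show that, almost surely,
$$\lim_t\sup_{n\ge t}\Delta(t,n)=0\qquad\text{and}\qquad\lim_n\Delta(t,n)=0\ \text{ for each }t.\tag{8}$$
Indeed, the first limit handles all but finitely many $t$, and the second handles the rest. This reduction is Lemma 5 of JKS.

(a) The first limit in (8) follows from Theorem A. For the second, let $x$ be the realized atom of $\mathcal F_t$. Both $\mu_{s,j}(\cdot\mid x)$ and $\mu_s(\cdot\mid x)$ have densities with respect to $\mu_s$, whose tail is trivial by Lemma 1. The conditional expectations of these densities given $\mathcal G_n^\infty$ therefore tend to 1 in $L^1(\mu_s)$. So $\Delta(t,n)\to0$.

By the chain rule, the expected sum of the first $n$ relative entropies is the conditional mutual information of $N$ and $(X_1,\dots,X_n)$ given $\tau$. This is at most $H(N)$.

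(b) By Theorem 2, the tail representation is also uniformly learnable. From here the argument follows Lemma 6 of JKS. In the scope with window parameter $\ell$,
$$\sup_{n\ge t}\Delta(t,n)\le e_t(\theta)+e_t(\tau)\to0 .$$
Almost surely, both $\mu_\theta$ and $\mu_\tau$ are sufficient and give positive mass to every initial word of $X$. Hence $\Delta(t,n)-\Delta(t',n)\to0$ as $n\to\infty$, for all fixed $t$ and $t'$. So $\limsup_n\Delta(t,n)$ does not depend on $t$, and by the preceding display it is zero. ∎

**Proof of Theorem 4:**

(a) In Example 1, $\mu(X_{t+1}=1\mid\mathcal F_t)=\frac14+\frac12X_t$. Suppose that a component $\nu$ has independent blocks and that its one-step gaps tend to zero $\nu$-a.s. Let $J$ be the infinite set of dates at which its blocks end.

For $t\in J$, the forecast $\nu(X_{t+1}=1\mid\mathcal F_t)$ is a constant $p_t$. Put $x_t=1\{p_t\ge\frac12\}$. Since the gaps vanish, $\nu$-a.s. we have $X_t=x_t$ for all large $t\in J$. By the conditional Borel–Cantelli lemma,
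$$\sum_{t\in J}\nu(X_t\ne x_t\mid\mathcal F_{t-1})<\infty\qquad\nu\text{-a.s.}$$
But $\mu(X_t\ne x_t\mid\mathcal F_{t-1})\ge\frac14$ always. So the gaps do not vanish, a contradiction.

(b) Partition the dates into countably many infinite sets, and run an independent copy of the chain of Example 1 on each. Any $\mathcal F_t$ involves finitely many copies, and each copy forgets its state asymptotically. So the process is sufficient and its tail is trivial.

Suppose it is a mixture of $m$ local measures, and take $k$ with $2^k>m$. Let $V$ be the vector of initial states of the first $k$ copies, and let $V'$ be the vector of their states after $n$ steps each. For large $n$, the vectors $V$ and $V'$ are independent under all $m$ components. Their joint probability matrix then has rank at most $m$. But it is the $k$-fold tensor power of an invertible $2\times2$ matrix, so its rank is $2^k$.

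(c) Given the blocking, let the coordinates be independent fair tosses, except that $X_{c_{3k}}=X_{c_{3k-2}}$ for every $k\ge1$. Successive triples of blocks are independent, so the tail is trivial.

Consider a representation that is local for this blocking. Under almost every component, $X_{c_{3k-2}}$ and $X_{c_{3k}}$ are both equal and independent, and hence constant. The one-step gap at date $c_{3k-2}-1$ is therefore $1/2$ for every $k$, and the representation is not one-step learnable. ∎
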